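# THE GENERALIZED EULER EQUATION WITHOUT RESIDUAL

Claude

*Autonomous unpublished manuscript*

The generalized Euler equation provides, for a locally extremal pair of closed sets in an Asplund space, Fréchet normals at nearby points whose sum is small. We study when the sum can be made zero. For arbitrary closed sets this can be guaranteed only on the line. In the plane it is possible if the intersection contains no segment, or if both sets are epi-Lipschitzian, and both statements fail in every higher dimension. Three further classes of pairs lead to characterizations of finite-dimensional, reflexive and Asplund spaces. For convex sets, a linear error bound at an isolated common point suffices in every Banach space. In a separable nonreflexive space no error bound with a gauge satisfying κ(t)/t → ∞ as t → 0 suffices. The residual cannot be removed from the fuzzy sum rule or the multiplier rule either, even for piecewise quadratic functions of two variables.

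Keywords: nonsmooth analysis, normal cones, extremal principle, fuzzy sum rule, support functionals, reflexive spaces, Asplund spaces

Mathematics Subject Classification 2020: Primary: 49J52; Secondary: 46B10, 49K27, 90C48.

## 1 Introduction.

The *generalized Euler equation* for a locally extremal system of sets [13, 14, 18] involves two approximations. The normals are taken at points near the given one, and they cancel only up to a small residual. The first approximation is unavoidable, since a set may have no nonzero Fréchet normal at the given point. This paper is about the second.

The question comes from Kruger's paper [13], where the first approximation is absorbed into *strict δ-normal cones* and *strict δ-subdifferentials*. The Euler equation of [13] keeps its residual, but the multiplier rules deduced from it (Theorems 5.1, 5.2 and Proposition 7.2 there) are printed without one. For the extended extremality of [13] a residual has to be added. Indeed, the function in Example 7.6 of that paper has an extended minimum at 0, while all its Fréchet subgradients near 0 are positive. One may still hope that the residual is unnecessary at points which are extremal in the usual sense.

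This hope fails already for two variables. The sum of the functions $-|s|(1+t)$ and $2|s|$ has a local minimum at the origin. Near the origin every Fréchet subgradient of the first function has a negative second coordinate, and every subgradient of the second has zero second coordinate. So no two subgradients cancel.

For several natural classes of systems we find all Banach spaces in which the residual can be removed (Theorem 2.1). The main positive result concerns arbitrary closed sets in the plane: there the residual can be needed only if the intersection contains a segment. The main construction is a pair of convex sets in an arbitrary separable nonreflexive space, which shows that a linear error bound is the precise threshold (Theorem 2.2).

The later general versions of the extremal principle known to me [7, 8, 9] allow an error either in the sum of the normals or in their distances to the normal cones. The "exact extremal principle" of [17] is a different statement, as it uses limits of normals. Convex counterexamples to limiting rules were given by Borwein and Zhu [6]. Vanderwerff and Zhu [19] showed that the fuzzy sum rule [10] can fail, even with a residual, for two non-Lipschitz functions on a Hilbert space. The positive results of Section 3 adapt a familiar device, passing to a boundary point of a sum of sets (see Borwein and Jofré [4]). Other sources are indicated where they are used.

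Section 2 contains the definitions and the main statements. Sections 3, 4 and 5 treat isolated common points, sets in the plane and convex sets. Section 6 deals with the sum rule and the multiplier rule. The remaining counterexamples are collected in Section 7.

Throughout, $X\neq\{0\}$ is a real Banach space with dual $X^*$, and $B_\rho(x)$ is the closed ball with center $x$ and radius $\rho$. The sets $\Omega_1,\Omega_2\subset X$ are closed, $\Gamma=\Omega_1\cap\Omega_2$, and $x\in\Gamma$. Segments are always nondegenerate.

## 2 Strict δ-normal cones and the Euler equation.

We follow the notation of [13]. The *normal cone* and the *strict δ-normal cone* to a closed set $\Omega$ are

$$N(\omega|\Omega)=\Big\{x^*\in X^*:\ \limsup_{u\xrightarrow{\Omega}\omega}\frac{\langle x^*,u-\omega\rangle}{\|u-\omega\|}\le0\Big\},\qquad \hat N_\delta(x|\Omega)=\bigcup_{\omega\in\Omega\cap B_\delta(x)}N(\omega|\Omega).$$

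For a lower semicontinuous function $\varphi$, the *strict δ-subdifferential* $\hat\partial^-_\delta\varphi(x)$ is the union of the Fréchet subdifferentials $\partial^-\varphi(u)$ over all $u\in B_\delta(x)$ with $|\varphi(u)-\varphi(x)|\le\delta$.

The system $\Omega_1,\Omega_2$ is *locally extremal* near $x$ if, for some $\rho>0$,

$$0\notin\operatorname{int}\big[(\Omega_1\cap B_\rho(x))-(\Omega_2\cap B_\rho(x))\big].\tag{1}$$

Then (1) holds for all smaller $\rho$. If $X$ is Asplund, the generalized Euler equation [13, Theorem 3.1] gives, for any $\varepsilon,\delta>0$, elements $x_i^*\in\hat N_\delta(x|\Omega_i)$ with $\|x_1^*\|+\|x_2^*\|=1$ and $\|x_1^*+x_2^*\|<\varepsilon$.

DEFINITION 2.1 *The sets have opposite normals in $W\subset X$ if there are $\omega_i\in\Omega_i\cap W$ and $x^*\ne0$ with $x^*\in N(\omega_1|\Omega_1)$ and $-x^*\in N(\omega_2|\Omega_2)$. The Euler equation holds at $x$ without residual if they have opposite normals in every neighborhood of $x$, that is,*

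$$\hat N_\delta(x|\Omega_1)\cap\big(-\hat N_\delta(x|\Omega_2)\big)\neq\{0\}\quad\text{for all }\delta>0.\tag{E}$$

A *gauge* is a function $\kappa:[0,\infty)\to[0,\infty)$ which vanishes and is continuous at 0.

DEFINITION 2.2 *The point $x$ is $\kappa$-isolated if, for some $\rho>0$,*

$$\|\omega_1-x\|\le\kappa(\|\omega_1-\omega_2\|)\quad\text{for all }\omega_i\in\Omega_i\cap B_\rho(x).\tag{2}$$

*It is strongly isolated if this error bound holds for some gauge, and linearly isolated if it holds with $\kappa(t)=Ct$ for some $C>0$.*

A set is *epi-Lipschitzian* near $x$ if, in suitable linear coordinates, it coincides near $x$ with the epigraph of a Lipschitz function.

THEOREM 2.1 *In each line of the table, (E) holds for all systems in $X$ which are locally extremal near $x$ and have the property on the left if and only if $X$ has the property on the right.*

| | The system | The space |
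|---|---|---|
| (i) | no further assumption | $\dim X=1$ |
| (ii) | $\Gamma$ contains no segment | $\dim X\le2$ |
| (iii) | both sets are epi-Lipschitzian near $x$ | $\dim X\le2$ |
| (iv) | $x$ is isolated in $\Gamma$ | $\dim X<\infty$ |
| (v) | both sets are weakly closed and $x$ is strongly isolated | $X$ is reflexive |
| (vi) | $\Omega_1$ is compact and $x$ is isolated in $\Gamma$ | $X$ is Asplund |

The "if" parts are proved in Sections 3 and 4. The "only if" parts of (i)–(v) follow from Examples 7.1–7.3.

The "only if" part of (vi) is known. Fabian and Mordukhovich [11] (see also [17, Section 2.2]) constructed in every non-Asplund space a nonempty proper closed set $\Omega_2$ with no nonzero Fréchet normals. It suffices to take $\Omega_1=\{x\}$, where $x$ is a boundary point of $\Omega_2$.

THEOREM 2.2 *Consider systems of two closed convex sets which are locally extremal near $x$.*

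*(a) In every Banach space, (E) holds whenever $x$ is linearly isolated.*

*(b) Let $X$ be separable, and let $\kappa$ be a gauge with $\kappa(t)/t\to\infty$ as $t\to+0$. Then (E) holds for all such systems with $x$ $\kappa$-isolated if and only if $X$ is reflexive.*

This theorem is proved in Section 5.

## 3 Isolated common points.

We use two known density results. Let 0 be a boundary point of a closed set $D$. Then $D$ has nonzero Fréchet normals at points arbitrarily close to 0, provided that $X$ is Asplund [18] or $D$ is convex [3].

LEMMA 3.1 *Let (1) hold, let $W\subset B_\rho(x)$ be a closed neighborhood of $x$, and put $D=(\Omega_1\cap W)-(\Omega_2\cap W)$. Suppose that:*

*(a) $D$ is closed, and either $X$ is Asplund or $D$ is convex;*

*(b) whenever $\omega_i^k\in\Omega_i\cap W$ and $\omega_1^k-\omega_2^k\to0$, both $\omega_1^k$ and $\omega_2^k$ are interior to $W$ for some $k$.*

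*Then the sets have opposite normals in $W$.*

Proof. By (1), 0 is a boundary point of $D$. So there are points $\omega_1^k-\omega_2^k\to0$, with $\omega_i^k\in\Omega_i\cap W$, at which $D$ has normals $x_k^*\ne0$. The set $D$ contains both $(\Omega_1\cap W)-\omega_2^k$ and $\omega_1^k-(\Omega_2\cap W)$. Hence $x_k^*\in N(\omega_1^k|\Omega_1\cap W)$ and $-x_k^*\in N(\omega_2^k|\Omega_2\cap W)$. For the index $k$ given by (b), the intersections with $W$ can be dropped. ∎

THEOREM 3.1 *Let $X$ be Asplund and let the system be locally extremal near $x$. Suppose that, for some $r>0$, the set $\Omega_1\cap B_r(x)$ is compact and $\{x\}$ is a connected component of $\Gamma\cap B_r(x)$. Then (E) holds.*

Proof. Let $\delta<\min(r,\rho)$, with $\rho$ from (1). In a compact metric space a component is the intersection of the clopen sets containing it. Therefore $\Gamma\cap B_r(x)$ has a relatively clopen subset $\Gamma_0$ with $x\in\Gamma_0\subset\operatorname{int}B_\delta(x)$.

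For small $\eta>0$ the set $W=\{u:\operatorname{dist}(u,\Gamma_0)\le\eta\}$ lies in $B_\delta(x)$ and satisfies $W\cap\Gamma=\Gamma_0$. Since $\Omega_1\cap W$ is compact, $D$ is closed. For the same reason, sequences as in Lemma 3.1(b) have subsequences converging to a common point of $\Gamma_0\subset\operatorname{int}W$. The lemma applies. ∎

This gives the "if" parts of (iv) and (vi). It also gives that of (i). On the line, (1) prevents $\Gamma\cap B_\rho(x)$ from containing a segment, so its components are points.

THEOREM 3.2 *Let $X$ be reflexive, let the sets be weakly closed and locally extremal near $x$, and let $x$ be strongly isolated. Then (E) holds.*

Proof. Take $W=B_\delta(x)$ with $\delta$ small. The set $D$ is weakly compact, hence closed, and $X$ is Asplund. Condition (b) of Lemma 3.1 follows from (2). ∎

## 4 Sets in the plane.

In the plane the conclusion of Theorem 3.1 survives when the sets touch along a continuum, provided that it has no straight part. No regularity of the sets is required.

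We use a theorem of Janiszewski [15, §61]: if two plane continua have a disconnected intersection, then the complement of their union has a bounded component.

THEOREM 4.1 *Let $\dim X=2$, let the system be locally extremal near $x$, and suppose that some neighborhood of $x$ contains no segment lying in $\Gamma$. Then (E) holds.*

Proof. Suppose not. Fix $\rho$ such that (1) holds, $\Gamma\cap B_\rho(x)$ contains no segment, and the sets have no opposite normals in $B_\rho(x)$. By Theorem 3.1, the component $K$ of $x$ in $\Gamma\cap B_{\rho/2}(x)$ is a continuum with more than one point.

Choose $a_k\to0$ outside the difference set in (1). For large $k$,

$$\Omega_1\cap(K+a_k)=\emptyset,\qquad\Omega_2\cap(K-a_k)=\emptyset.\tag{3}$$

We may interchange the two sets if we replace $a_k$ by $-a_k$.

Let $\nu$ be a nonzero linear functional. A *ν-cap* is a nonempty bounded open set $G$ such that, for some number $c$,

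$$\nu>c\ \text{ on }G,\qquad\partial G\subset K\cup\{\nu=c\}.$$

We call the line $L=\{\nu=c\}$ its *base*. A line parallel to $L$ through a point of $G$ meets $K$ on both sides of that point. Hence $G\subset\operatorname{conv}K\subset B_{\rho/2}(x)$.

Caps can be tilted. Suppose that a nonzero functional $\nu'$ satisfies

$$\max_{\overline G}\nu'>\sup_{\overline G\cap L}\nu'.\tag{4}$$

Then $G\cap\{\nu'>c'\}$ is a $\nu'$-cap for every $c'$ strictly between these two values. In particular, this applies to all $\nu'$ close to $\nu$.

*Step 1. There is no $\nu$ for which both a $\nu$-cap and a $(-\nu)$-cap exist.*

Suppose that both exist. Interchanging the sets if necessary, we may assume that $\nu(a_k)\ge0$ for infinitely many $k$. We consider only such $k$.

Let $G$ be the $\nu$-cap and fix $z\in G$. The ray from $z$ in the direction $a_k$ first leaves $G$ at a point $y$ with $\nu(y)\ge\nu(z)>c$. Thus $y\in K$. For large $k$ we have $\|y-z\|>\|a_k\|$, and so $y-a_k\in G$. Consequently $y\in\Omega_1\cap(G+a_k)$.

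The maximum of $\nu$ on the compact set $\Omega_1\cap(\overline G+a_k)$ therefore exceeds $c+\nu(a_k)$. By (3), a maximum point does not belong to $K+a_k$. Hence it lies in the open set $G+a_k$, and $\nu$ is normal to $\Omega_1$ at this point.

The same argument for the $(-\nu)$-cap, with $-a_k$ and $\Omega_2$, shows that $-\nu$ is normal to $\Omega_2$ at some point. For large $k$ both points lie in $B_\rho(x)$. This is a contradiction.

*Step 2. $K$ contains an arc of the boundary of a convex body.*

Let $L$ be the line through two points of $K$, and let $S\subset L$ be a segment containing $K\cap L$. The set $K\cap S$ is disconnected, because $K$ contains no segment. By Janiszewski's theorem, the complement of $K\cup S$ has a bounded component $G$. It misses $L$, since the two rays forming $L\setminus S$ are unbounded and disjoint from $K\cup S$. So $G$ lies in an open half-plane $H=\{\mu>b\}$ bounded by $L$, and it is a connected $\mu$-cap.

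Put $P=\operatorname{conv}\overline G$. We claim that $\partial P\cap H\subset K$, which will complete the step.

Suppose that $z\in(\partial P\cap H)\setminus K$. Then $z\notin\overline G$, so $z$ is not an extreme point of $P$. It is an inner point of an edge

$$E=[y_1,y_2]=P\cap\{\nu=c\},$$

where $\nu\le c$ on $P$ and $y_1,y_2\in\overline G$. Let $G'$ be the component of $\operatorname{int}P\setminus\overline G$ containing the points of $\operatorname{int}P$ close to $z$. Let us show that $\partial G'\subset K\cup E$. A point $w\in\partial G'$ belongs either to $\partial G$ or to $\partial P\setminus\overline G$.

If $w\in\partial G\setminus K$, then $w\in L$, and the intersection of $H$ with a small disc around $w$ lies in $G$. This is impossible, since $G'\subset H\setminus G$.

If $w\in\partial P\setminus(\overline G\cup E)$, then $z$ and $w$ can be joined by an arc which lies in $G'$ except for its ends. This arc misses $\overline G$ and separates $y_1$ from $y_2$ in $P$. This is impossible, since $\overline G$ is connected.

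Thus $G'$ is a $(-\nu)$-cap. Put $\nu'=\nu+\varepsilon\mu$. For small $\varepsilon>0$, tilting $G'$ gives a $(-\nu')$-cap. On the other hand, one end of $E$, say $y_1$, lies in $H$. Therefore

$$\nu'(y_1)>c+\varepsilon b\ge\sup_{\overline G\cap L}\nu'.$$

By (4), tilting $G$ gives a $\nu'$-cap. This contradicts Step 1 and proves the claim.

*Step 3. Construction of opposite normals.*

By Step 2, in suitable affine coordinates $(s,t)$ the set $K$ contains the graph of a concave function $f$ on $[-3,3]$. It is strictly concave, as $K$ contains no segment. Centering the coordinates at a point of differentiability, we may assume that $f(0)=f'(0)=0$.

Write $a_k=(\alpha_k,\beta_k)$ and put

$$f_k(s)=f(s-\alpha_k)+\beta_k,\qquad g_k(s)=f(s+\alpha_k)-\beta_k.$$

For large $k$, by (3), the graph of $f_k$ over $[-2,2]$ misses $\Omega_1$, and that of $g_k$ misses $\Omega_2$. In particular, $f_k-f$ has constant sign on $[-2,2]$. Since $(g_k-f)(s)=-(f_k-f)(s+\alpha_k)$, the function $g_k-f$ has the opposite sign on $[-1,1]$. After passing to a subsequence and possibly interchanging the sets, we have

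$$g_k<f<f_k\quad\text{on }[-1,1].$$

Both sequences converge uniformly to $f$ there. Choose $\eta>0$ with $f(\pm1)\le-3\eta$, and then $r\in(0,1)$ with $f(\pm r)>-\eta r$.

Minimize $t+\eta s^2/r$ on $\Omega_2\cap\{|s|\le r,\ t\ge g_k(s)\}$. The minimum is attained and is at most 0. For large $k$ the function is positive on the part of this set where $|s|=r$. So a minimum point $\omega_2=(s,t)$ satisfies $|s|<r$ and $g_k(s)<t\le f(s)$. It is a local minimum point on $\Omega_2$, whence

$$-(m,1)\in N(\omega_2|\Omega_2),\qquad\text{where } m=2\eta s/r,\quad |m|\le2\eta.$$

Now maximize $t+ms$ on $\Omega_1\cap\{|s|\le1,\ t\le f_k(s)\}$. The maximum is attained and is at least 0. For large $k$ the function is negative on the part where $|s|=1$. So a maximum point $\omega_1=(s,t)$ satisfies $|s|<1$ and $f(s)\le t<f_k(s)$. Hence $(m,1)\in N(\omega_1|\Omega_1)$.

For large $k$ both points are close to $K$ and thus belong to $B_\rho(x)$. This contradiction completes the proof. ∎

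THEOREM 4.2 *Let $\dim X=2$, and let the sets be epi-Lipschitzian and locally extremal near $x$. Then (E) holds.*

Proof. Suppose not. Take a small $\rho$ such that (1) holds and there are no opposite normals in $B_\rho(x)$. By Theorem 3.1, $\Gamma\cap B_{\rho/2}(x)$ contains a nontrivial continuum $K$. By (1), no point of $K$ is interior to either set. So $K$ is a common arc of the two Lipschitz boundary curves.

Near an inner point of this arc, each set coincides with one of its two closed sides. The sides are different, again by (1). At an inner point where the arc has a tangent, the sets therefore have opposite normals. This is a contradiction. ∎

## 5 Convex sets.

For convex sets, (E) asks for a functional which supports the two sets from opposite sides at points near $x$. It is thus a two-set version of the Bishop–Phelps theorem.

Proof of Theorem 2.2(a). Let $x=0$, and let $T_i$ be the closed convex cone generated by $\Omega_i$. By convexity and homogeneity, (2) extends to

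$$\|t_1\|\le C\|t_1-t_2\|\quad\text{for all }t_i\in T_i.\tag{5}$$

If $T_1-T_2$ is not dense, a nonzero functional which is nonpositive on it gives opposite normals at 0.

Suppose that $T_1-T_2$ is dense. For $t\in T_1$ choose $t_i^k\in T_i$ with $t_1^k-t_2^k\to-t$. Applying (5) to $t+t_1^k$ and $t_2^k$, we get $t_1^k\to-t$. So $T_1$ is a subspace. For $t\in T_2$ choose $t_1^k-t_2^k\to t$ and apply (5) to $t_1^k$ and $t_2^k+t$. We get $t_2^k\to-t$, so $T_2$ is a subspace too.

Now (5) can be applied to differences of points of the sets. It shows that if $\omega_1^k-\omega_2^k$ converges, with $\omega_i^k\in\Omega_i$, then both sequences converge. Hence, for $W=B_\delta(0)$ with small $\delta$, the convex set $D$ of Lemma 3.1 is closed. Condition (b) of the lemma follows from (2). ∎

The "if" part of Theorem 2.2(b) is contained in Theorem 3.2. The converse follows from the next theorem.

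Its proof lifts a convex set without support points from a quotient space. Sets without support points go back to Klee [12]; see also [5]. The lifting has to be closed and to satisfy a prescribed error bound.

We use the following standard fact (see [1, Sections 1.5, 1.6]). Every nonreflexive space contains a normalized basic sequence $(z_j)$ such that $\inf_j\langle z^*,z_j\rangle>0$ for some continuous linear functional $z^*$.

THEOREM 5.1 *Let $X$ be separable and nonreflexive, and let $\kappa$ be a gauge with $\kappa(t)/t\to\infty$ as $t\to+0$. There are a bounded closed convex set $\Omega_1$ and a closed subspace $\Omega_2$ such that the system is locally extremal near 0, the point 0 is $\kappa$-isolated, and the sets have no opposite normals anywhere in $X$.*

Proof. Take $(z_j)$ and $z^*$ as above, with $\langle z^*,z_j\rangle\ge1$. Keeping every second term, we may assume that the closed span $Z$ of $(z_j)$ has infinite codimension. Put $\Omega_2=Z$.

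The separable space $X/Z$ has a biorthogonal system whose vectors span a dense subspace. Lifting it, we get unit vectors $x_n\in X$ and functionals $p_n\in Z^\perp$ such that $\langle p_n,x_m\rangle=\delta_{nm}$ and $Z+E$ is dense in $X$, where $E=\operatorname{span}\{x_n\}$.

Put $C_n=2\sum_{m\le n}m\|p_m\|$. Choose numbers $t_n$ strictly decreasing to 0 such that $\kappa(t)\ge(C_n+1)t$ on $(0,t_n]$. Then choose $\tau_n>0$ so small that

$$\sum_n n\tau_n\le1,\qquad 2\sum_{m>n}m\tau_m\le t_{n+1}\quad(n\ge1).\tag{6}$$

For $d=\sum d_nx_n\in E$ define

$$\ell(d)=\sum nd_n,\qquad q(d)=\sum(d_n/\tau_n)^2,$$

and let $O=\{d\in E:q(d)<\ell(d)\}$. This set is convex, nonempty, and open in each finite-dimensional subspace of $E$. The set $O\cup\{0\}$ is also convex.

By (6), both $\|d\|$ and $\ell(d)$ are at most $\sum n|d_n|\le\sqrt{q(d)}$. Consequently every $d\in O$ satisfies $q(d)<1$, and

$$|d_n|\le\tau_n,\qquad0<\ell(d)<1,\qquad\|d\|\le\sqrt{\ell(d)}.\tag{7}$$

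In particular, $O$ is relatively compact in $X$.

Let $d^1,d^2,\dots$ be all the points of $O$ with rational coordinates, and put

$$\Omega_1=\overline{\operatorname{conv}}\,\big(\{0\}\cup\{d^j+\ell(d^j)z_j:\ j\ge1\}\big).$$

A point of the convex hull has the form $\omega=d+z$, where

$$d=\sum\lambda_jd^j\in O\cup\{0\},\qquad z=\sum\lambda_j\ell(d^j)z_j,\qquad\lambda_j\ge0,\quad\sum\lambda_j\le1.\tag{8}$$

Thus

$$\|z\|\le\ell(d)\le\langle z^*,z\rangle.\tag{9}$$

*Extremality.* The image of $\Omega_1$ in the infinite-dimensional space $X/Z$ is relatively compact. So $\Omega_1-Z$ has no interior points.

*The error bound.* Let $\omega$ be as in (8), and put $t=\operatorname{dist}(\omega,Z)$. Then $|d_n|=|\langle p_n,\omega\rangle|\le\|p_n\|t$. By (7) and (9),

$$\|\omega\|\le2\sum n|d_n|\le\psi(t),\qquad\text{where }\ \psi(t)=2\sum_n n\min(\|p_n\|t,\tau_n).$$

The function $\psi$ is continuous and nondecreasing. Hence $\|\omega_1\|\le\psi(\|\omega_1-\omega_2\|)$ for all $\omega_i\in\Omega_i$. For $t_{n+1}<t\le t_n$, (6) gives

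$$\psi(t)\le C_nt+t_{n+1}\le\kappa(t).$$

Since also $\psi(0)=0$, (2) holds with $\rho=t_1/2$.

*Absence of opposite normals.* We must show that no nonzero $p\in Z^\perp$ attains its maximum on $\Omega_1$. Such a functional does not vanish identically on $E$. Put $\sigma=\sup_Op$.

We have $\sigma>0$. Indeed, every $d\in E$ with $\ell(d)>0$ has a positive multiple in $O$. If $\sigma\le0$, then $p\le0$ on the half-space $\{\ell>0\}$ of $E$, so $p|_E$ is a multiple of $\ell$. But $\ell(x_n)=n$ and $\|x_n\|=1$, which forces $p|_E=0$.

Since $O$ is open in finite-dimensional subspaces, we have $\langle p,d^j\rangle<\sigma$ for every $j$, and $\sup_j\langle p,d^j\rangle=\sigma$. In particular, $\sup_{\Omega_1}p=\sigma$.

Suppose that $\langle p,\omega\rangle=\sigma$ for some $\omega\in\Omega_1$. Approximate $\omega$ by points $\omega(k)=d(k)+z(k)$ of the form (8), with coefficients $\lambda_j(k)$. The inequality

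$$\sigma-\langle p,\omega(k)\rangle\ge\lambda_j(k)\big(\sigma-\langle p,d^j\rangle\big)$$

shows that $\lambda_j(k)\to0$ for each $j$.

By compactness we may assume that $d(k)$ converges. Then $z(k)$ converges in $Z$. All coordinates of its limit in the basis $(z_j)$ vanish, so $z(k)\to0$. Now (9) gives $\ell(d(k))\to0$, and (7) gives $d(k)\to0$. Thus $\omega=0$, contrary to $\sigma>0$. ∎

## 6 Extremality Conditions.

Let $\varphi_1,\varphi_2:X\to R\cup\{+\infty\}$ be lower semicontinuous and finite at $x$, and let their sum have a local minimum at $x$. The sum rule without residual reads

$$0\in\hat\partial_\delta^-\varphi_1(x)+\hat\partial_\delta^-\varphi_2(x)\quad\text{for all }\delta>0.\tag{10}$$

THEOREM 6.1 *Condition (10) holds for all such pairs if and only if $\dim X=1$. It holds for all such pairs with a strict local minimum if and only if $\dim X<\infty$. In both cases the counterexamples can be taken Lipschitz near $x$, with $\varphi_2$ convex.*

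Proof. The counterexamples are Examples 7.2 and 7.4.

Let $\dim X<\infty$ and fix $\delta>0$. Let $W\subset B_\delta(x)$ be a compact neighborhood of $x$ on which $x$ minimizes the sum, and let $S$ be the set of minimizers in $W$. On $S$ the functions are lower semicontinuous and have a constant sum, so they are continuous there. Shrinking $W$, we may assume that $|\varphi_i-\varphi_i(x)|<\delta$ on $S$.

Suppose first that $S\subset\operatorname{int}W$, as can be arranged for a strict minimum. Let $(u_k,v_k)$ minimize

$$\varphi_1(u)+\varphi_2(v)+k|u-v|^2$$

on $W\times W$, where $|\cdot|$ is a Euclidean norm. By lower semicontinuity, along a subsequence $u_k,v_k\to y\in S$, $\varphi_1(u_k)\to\varphi_1(y)$ and $\varphi_2(v_k)\to\varphi_2(y)$. For large $k$ the points are interior to $W$. Then $2k(v_k-u_k)\in\partial^-\varphi_1(u_k)$ and $2k(u_k-v_k)\in\partial^-\varphi_2(v_k)$, which gives the required inclusion.

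Now let $\dim X=1$. If $S$ contains no interval, we can shrink $W$ to an interval whose ends are outside $S$, and the preceding argument applies. Otherwise $S$ contains an open interval, on which $\varphi_1$ is continuous and $\varphi_2=\mathrm{const}-\varphi_1$.

If $\varphi_1$ is monotone on a subinterval, then it is differentiable at some point, and the two derivatives cancel there. If it is monotone on no subinterval, it has both a local minimum and a local maximum in the interval. Then each of the two functions has a zero subgradient. ∎

Consider next the nonlinear programming problem of [13, Section 5]: minimize $f_0(u)$ subject to $u\in\Omega$ and finitely many constraints $f_i(u)\le0$ or $f_i(u)=0$. Let $x$ be a local solution, and put $f=(f_0-f_0(x),f_1,\dots,f_n)$. Let $M$ be the product of half-lines $R_-$, for the objective and the inequalities, and of sets $\{0\}$, for the equalities. The multiplier rule printed in [13, Theorem 5.2] asserts that for every $\delta>0$ there is $y^*$ with

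$$\|y^*\|=1,\qquad y^*\in\hat N_\delta(f(x)|M),\qquad0\in\hat\partial_\delta^-\langle y^*,f\rangle(x),\tag{11}$$

the subdifferential being taken relative to $\Omega$.

Example 7.5 shows that (11) can fail at a local solution in $R^2$. It does hold in the following case, which can also be obtained by the classical penalty argument [16].

PROPOSITION 6.1 *Let $\dim X<\infty$, let $\Omega$ be closed and $f$ Lipschitz on $\Omega$, and let $x$ be a strict local solution. Then (11) can be satisfied for every $\delta>0$.*

Proof. The graph of $f$ over $\Omega$ and the set $X\times M$ are locally extremal near $(x,f(x))$, and this point is isolated in their intersection. Theorem 3.1 gives opposite normals arbitrarily near it. They have the form $(0,-y^*)$ and $(0,y^*)$, where $y^*\neq 0$ is normal to $M$. Since $f$ is Lipschitz, normality of $(0,-y^*)$ to the graph at $(u,f(u))$ gives $0\in\partial^-\langle y^*,f\rangle(u)$. ∎

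## 7 Some Examples.

In all the examples $x=0$.

EXAMPLE 7.1 *Lines (i) and (ii) of Theorem 2.1.* In $R^2$ let $\Omega_2$ be the axis $t=0$, and let

$$\Omega_1=\{(s,\lambda(1+s)):\ |s|\le\tfrac12,\ \lambda\in\{0,\pm1,\pm4^{-1},\pm4^{-2},\dots\}\}.$$

The coordinate $t$ omits the values $\frac25\,4^{-k}$ on $\Omega_1$, so the system is locally extremal.

Consider points of $\Omega_1$ with $|s|<\frac12$. If $\lambda\ne0$, the normals are the multiples of $(-\lambda,1)$. If $\lambda=0$, there is no nonzero normal, since the point is approached within $\Omega_1$ horizontally and vertically from both sides. All normals to $\Omega_2$ are vertical, so (E) fails.

In $R^3$ take $\Omega_1\times R$ and the parabola $\{(s,0,s^2):s\in R\}$. The same omitted values show that the system is locally extremal. Its intersection contains no segment. A vector $(-\lambda,1,0)$ with $\lambda\ne0$ is never orthogonal to the tangent $(1,0,2s)$, so (E) fails again.

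Both examples extend to any space $X=R^d\oplus V$, with $d=2$ or $d=3$ respectively. Multiply the first set by $V$ and the second by $\{0\}$.

EXAMPLE 7.2 *Line (iii) and the sum rule.* On $R^2$ let

$$\varphi_1(s,t)=-|s|(1+t),\qquad\varphi_2(s,t)=2|s|.$$

For $|t|<1$ their sum $|s|(1-t)$ is nonnegative. In this strip $\varphi_1$ has no subgradients at points with $s=0$. At the other points its gradient has second coordinate $-|s|<0$. Every subgradient of $\varphi_2$ has second coordinate 0. Hence (10) fails.

The epigraph of $\varphi_1$ and the hypograph of $-\varphi_2$ are epi-Lipschitzian and locally extremal near 0 in $R^3$. Their nonzero normals are the positive multiples of $(p_1,-1)$ and $(p_2,1)$ respectively, where $p_i$ is a subgradient of $\varphi_i$. So (E) fails. In higher dimensions, let the functions be independent of the additional variables.

EXAMPLE 7.3 *Lines (iv) and (v).* Let $\dim X=\infty$, and write $X=Z\oplus Re$, where $Z$ is the kernel of $p\in X^*$ and $\langle p,e\rangle=1$. Take a normalized basic sequence in $Z$ and index it as $(z_n)$ by all integers. If $X$ is nonreflexive, choose it so that $\inf_n\langle z^*,z_n\rangle>0$ for some $z^*\in X^*$.

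Let $(\tau_n)$ be a strictly increasing two-sided sequence in $(1,2)$, and let $\Lambda$ be the polygonal line with successive vertices $z_n+\tau_ne$. (Similar lines are used in counterexamples to Rolle's theorem [2].) Put

$$\Omega_1=\{0\}\cup\bigcup_{k\ge0}\big(4^{-k}\Lambda\cup(-4^{-k}\Lambda)\big),\qquad\Omega_2=Z.$$

The line $\Lambda$ is closed. Indeed, consider points $w\in[z_n,z_{n+1}]$ with $|n|\to\infty$. Any weak cluster point of them lies in the closed span of the basic sequence and has zero coordinates, so it is 0. But their norms are bounded away from 0, so they have no norm cluster point. In the nonreflexive case the functional $z^*$ excludes weak cluster points as well, and $\Lambda$ is weakly closed.

On $\Omega_1$ we have

$$\|y\|\le(1+\|e\|)\,|\langle p,y\rangle|.$$

Also, the values of $p$ on the pieces $\pm4^{-k}\Lambda$ lie in the disjoint intervals $\pm4^{-k}[1,2]$. It follows that $\Omega_1$ is closed, and weakly closed in the nonreflexive case. The displayed inequality also shows that 0 is linearly isolated. The values $3\cdot4^{-k}$ are omitted by $p$ on $\Omega_1$, so the system is locally extremal.

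The normals to $Z$ are the multiples of $p$. From every nonzero point of $\Omega_1$ there issue two segments in $\Omega_1$, one along which $p$ increases and one along which it decreases. So neither $p$ nor $-p$ is normal there. At the origin the points $\pm4^{-k}y$, with $y\in\Lambda$, give the same conclusion. Hence (E) fails.

EXAMPLE 7.4 *The sum rule at a sharp minimum.* In the notation of Example 7.3, put for $y\in Z$

$$b(y)=\inf\{\tau+\|y-w\|:\ w\in Z,\ w+\tau e\in\Lambda\}.$$

Zero is not a Fréchet subgradient of $b$ at any point $y$. Indeed, suppose that $w\to y$ along some minimizing sequence. Then $y+b(y)e\in\Lambda$, and $b$ decreases at a linear rate along an edge of the projection of $\Lambda$ to $Z$. Otherwise, almost minimizing points $w$ stay away from $y$. Moving towards them gives $\inf_{\|h\|\le r}b(y+h)\le b(y)-r$ for all small $r>0$.

Define $\varphi_2(y+te)=5|t|$ and

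$$\varphi_1(y+te)=\inf\big\{|t|(\tau-4)+\big\|y-|t|w\big\|:\ w\in Z,\ w+\tau e\in\Lambda\big\}.$$

Both functions are Lipschitz and vanish at 0. Since $\|w\|\le1$ and $1<\tau<2$, we have

$$(\varphi_1+\varphi_2)(y+te)\ge\|y\|+|t|.$$

All subgradients of $\varphi_2$ vanish on $Z$, but no subgradient of $\varphi_1$ does. For $t\ne0$ this follows from $\varphi_1(y+te)=|t|(b(y/|t|)-4)$. For $t=0$ and $y\ne0$ it follows from $\varphi_1(y)=\|y\|$. At the origin $\varphi_1$ has no subgradients, because $\varphi_1(te)\le-|t|$. So (10) fails.

EXAMPLE 7.5 *The multiplier rule.* Put $s^\pm=\max(\pm s,0)$. On $\Omega=R^2$ minimize $f_0$ subject to $f_1\le0$, where

$$f_0(s,t)=(1+t)s^+-2s^-,\qquad f_1(s,t)=(1+t)s^--2s^+.$$

For $|t|<1$ the constraint means $s\ge0$, so the origin is a local solution. A multiplier $y^*=(\lambda_0,\lambda_1)$ in (11) is nonzero and has nonnegative coordinates. The Lagrangian equals

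$$s^+[\lambda_0(1+t)-2\lambda_1]+s^-[\lambda_1(1+t)-2\lambda_0].$$

For $s>0$ its gradient $(\lambda_0(1+t)-2\lambda_1,\ \lambda_0s)$ is nonzero, and the case $s<0$ is symmetric. At $s=0$ a zero subgradient would require both brackets to be nonnegative. But their sum is $(\lambda_0+\lambda_1)(t-1)<0$. Hence (11) fails for small $\delta$.

EXAMPLE 7.6 *Convexity and compactness are not enough when $x$ is not isolated.* Let $X=Z\oplus Re$ be separable and infinite-dimensional. Let $C\subset Z$ be a compact convex symmetric set whose span is dense in $Z$, and put

$$\Omega_1=\{y+te:\ |t|\le1,\ y\in(1+t)C\},\qquad\Omega_2=Re.$$

The set $\Omega_1-\Omega_2=2C+Re$ has no interior points, so the system is locally extremal. A nonzero functional vanishing at $e$ attains its maximum on $\Omega_1$ only at points with $t=1$. So (E) fails.

EXAMPLE 7.7 *Failure at every point.* Let $g:R\to R$ be continuous and nowhere differentiable, and put $\varphi(s,t)=g(s)+st$. A Fréchet subgradient of $\varphi$ at $(s,t)$ has second coordinate $s$, and it can exist only if $g$ has a subgradient at $s$. The same holds for supergradients.

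If one vector were both a subgradient and a supergradient of $\varphi$, even at different points, then $g$ would have both a subgradient and a supergradient at the same $s$. It would then be differentiable there. So no such vector exists. The strict δ-subdifferential and δ-superdifferential of $\varphi$ are therefore disjoint at every point and for every $\delta$. Accordingly, (10) fails everywhere for the pair $\varphi,-\varphi$, whose sum is identically zero.

## References

[1] F. Albiac and N. J. Kalton (2006) *Topics in Banach Space Theory*, Graduate Texts in Mathematics, Vol. 233, Springer, New York.

[2] D. Azagra and M. Jiménez-Sevilla (2001) The failure of Rolle's theorem in infinite-dimensional Banach spaces, *J. Funct. Anal.* **182**, 207-226.

[3] E. Bishop and R. R. Phelps (1963) The support functionals of a convex set, in: *Convexity*, Proc. Sympos. Pure Math., Vol. 7, Amer. Math. Soc., 27-35.

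[4] J. M. Borwein and A. Jofré (1998) A nonconvex separation property in Banach spaces, *Math. Methods Oper. Res.* **48**, 169-179.

[5] J. M. Borwein and D. W. Tingley (1985) On supportless convex sets, *Proc. Amer. Math. Soc.* **94**, 471-476.

[6] J. M. Borwein and Q. J. Zhu (1998) Limiting convex examples for nonconvex subdifferential calculus, *J. Convex Anal.* **5**, 221-235.

[7] H. T. Bui and A. Y. Kruger (2019) Extremality, stationarity and generalized separation of collections of sets, *J. Optim. Theory Appl.* **182**, 211-264.

[8] N. D. Cuong and A. Y. Kruger (2024) Generalized separation of collections of sets, arXiv:2412.05336.

[9] N. D. Cuong, A. Y. Kruger and N. H. Thao (2026) Sequential extremal principle: refinements and applications, arXiv:2609.11232.

[10] M. Fabian (1989) Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, *Acta Univ. Carolinae* **30**, 51-56.

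[11] M. Fabian and B. S. Mordukhovich (1998) Nonsmooth characterizations of Asplund spaces and smooth variational principles, *Set-Valued Analysis* **6**, 381-406.

[12] V. Klee (1958) Extremal structure of convex sets. II, *Math. Z.* **69**, 90-104.

[13] A. Y. Kruger (2002) Strict (ε, δ)-subdifferentials and extremality conditions, *Optimization* **51**, 539-554.

[14] A. Y. Kruger and B. S. Mordukhovich (1980) Extremal points and the Euler equation in nonsmooth optimization problems, *Dokl. Akad. Nauk BSSR* **24**, no. 8, 684-687 (in Russian).

[15] K. Kuratowski (1968) *Topology*, Vol. II, Academic Press, New York.

[16] E. J. McShane (1973) The Lagrange multiplier rule, *Amer. Math. Monthly* **80**, 922-925.

[17] B. S. Mordukhovich (2006) *Variational Analysis and Generalized Differentiation I: Basic Theory*, Springer, Berlin.

[18] B. S. Mordukhovich and Y. Shao (1996) Extremal characterizations of Asplund spaces, *Proc. Amer. Math. Soc.* **124**, 197-205.

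[19] J. Vanderwerff and Q. J. Zhu (1998) A limiting example for the local "fuzzy" sum rule in nonsmooth analysis, *Proc. Amer. Math. Soc.* **126**, 2691-2697.
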